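# CONDENSATION OF THE POSTERIOR IN THE SYMMETRIC LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Let \(X_i=\theta+\epsilon_i\), and give the error distribution a symmetrized Dirichlet prior. The posterior distribution of \(\theta\) has an atom at each midpoint \((X_k+X_\ell)/2\). We ask how large these atoms are when the errors have a symmetric density \(h\). The prior guess \(g\) is log-concave, subject to growth conditions met by the normal, logistic and double exponential densities. Under moment and regularity conditions on \(h\), three kinds of behavior appear as the tails of \(h\) become heavier relative to those of \(g\). The posterior is first asymptotically normal, then converges after rescaling to a Pitman–Yor process, and finally collapses onto one midpoint, whose error is of larger order than \(n^{-1/2}\). The limit law of the Bayes estimate is found in each case. For densities with smooth tails, we obtain necessary and sufficient conditions for the normal limit and for consistency of the posterior. With a standard normal guess and normal errors, the Bayes estimate is efficient if and only if the error variance is at most 2.

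*Key words and phrases.* Symmetrized Dirichlet priors, estimation of location, Bernstein–von Mises theorem, Poisson–Dirichlet distribution, rates of convergence.

## 1. Introduction.

Consider observations \(X_i=\theta+\epsilon_i\), \(i=1,\dots,n\), whose errors are independent with an unknown distribution \(F\) symmetric about 0. Give \(F\) a symmetrized Dirichlet prior whose mean, the prior guess, has density \(g\). Give \(\theta\) an independent prior with density \(\nu'\). The posterior distribution of \(\theta\) was found by Dalal (1979b) and by Diaconis and Freedman (1986b). Doss (1983) obtained it for neutral to the right priors and for data with ties.

For data in general position the posterior has two parts. One is proportional to the posterior in the parametric model \(g(x-\theta)\). The other is discrete, and gives to \(\theta=(X_k+X_\ell)/2\) a mass proportional to

\[
\frac{\nu'(\theta)\prod_{i=1}^n g(X_i-\theta)}{g\big((X_k-X_\ell)/2\big)}. \tag{1.1}
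\]

Doss showed that if \(F\) is drawn from the prior, and hence is discrete, then eventually one atom has all the mass and lies at the true value \(\theta_0\). The question studied here is the following. *How large are the atoms when the errors have a density \(h\)?*

One might expect each of them to be negligible. About \(n^{3/2}\) midpoints lie within \(n^{-1/2}\) of \(\theta_0\), so (1.1) looks like a fine discretization of the parametric posterior. However, the denominator rewards pairs of observations that are far out and nearly opposite, and a few such pairs can outweigh all the others.

This happens even if everything is normal. Let \(g\) be standard normal and let the errors be \(\mathcal N(0,\sigma^2)\). For \(\sigma^2\le2\), the posterior law of \(\sqrt n(\theta-\bar X)\) tends to \(\mathcal N(0,1)\), and the Bayes estimate is asymptotically equivalent to \(\bar X\). For \(\sigma^2>2\), this posterior law converges in distribution to a random discrete measure, the Pitman–Yor process with parameters \((2/\sigma^2,0)\) and base measure \(\mathcal N(0,\sigma^2/2)\). The limit law of the Bayes estimate then has variance \(\frac32\sigma^2-1\) instead of \(\sigma^2\).

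With heavier tails, one atom takes all the mass in the limit, as in the result of Doss, but it is not at \(\theta_0\). For a normal guess and double exponential errors, the error of the Bayes estimate has exact order \((\log n/n)^{1/2}\). For a double exponential guess and Cauchy errors it has exact order \(n^{-1/5}\), although the corresponding parametric estimate, the sample median, is \(\sqrt n\)-consistent.

The closest earlier results are those of Diaconis and Freedman (1986a,b), summarized in section 3 of Doss (1983). For log-concave \(g\), the Bayes estimate is consistent when \(\int h|\log g|<\infty\). For other \(g\) it can be inconsistent. Their counterexamples have compact support, so the denominator of (1.1) is bounded away from zero, and the failure comes from the numerator. See Doss (1985) for the related problem of the median, and Linero (2026) for a recent discussion of inconsistency under Dirichlet priors. Normal limits are known for misspecified parametric posteriors (Kleijn and van der Vaart, 2012) and for priors on smooth symmetric error densities (Chae, Kim and Kleijn, 2019). Those models are dominated and produce no atoms at midpoints. We know of no earlier study of the sizes of the atoms in (1.1), or of their effect on the rate of convergence.

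The mechanism is known in other settings. The passage from a law of large numbers to Poisson–Dirichlet weights is the freezing transition of the random energy model (Derrida, 1981; Ruelle, 1987; Ben Arous, Bogachev and Molchanov, 2005). Localization at the site that best balances a random reward against a deterministic cost occurs in the parabolic Anderson model (König, Lacoin, Mörters and Sidorova, 2009). In our problem the rewards are indexed by pairs and are dependent, and the cost is computed from the same sample.

Section 2 gives the posterior and some tools. Section 3 states the assumptions and the four theorems, and works out the examples above. Section 4 contains the proofs.

## 2. Preliminaries.

Let \(\alpha\) be a finite symmetric measure on \(\mathbb R\) such that \(\alpha/\alpha(\mathbb R)\) has a positive continuous density \(g\). The symmetrized Dirichlet prior \(\mathcal D^s_\alpha\) of Dalal (1979a) is the law of the average of a Dirichlet process with parameter \(\alpha\) and its reflection about 0. Put \(\mathcal D^s_\alpha\times\nu\) on \((F,\theta)\), where \(\nu\) has a continuous density \(\nu'\). For \(k<\ell\) let

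\[
U_{k\ell}=\frac{X_k+X_\ell}2,\qquad V_{k\ell}=\frac{X_k-X_\ell}2 .
\]

If the \(X_i\) are distinct and the \(U_{k\ell}\) are distinct, then equations (3.6) and (3.7) of Doss (1983) give the posterior distribution of \(\theta\) as

\[
\Pi_n(d\theta)=c(X)\,\nu'(\theta)\prod_{i=1}^n g(X_i-\theta)\left[d\theta+\frac1{4\alpha(\mathbb R)}\sum_{k<\ell}\frac{\delta_{U_{k\ell}}(d\theta)}{g(V_{k\ell})}\right], \tag{2.1}
\]

where \(c(X)\) normalizes. This applies almost surely to a sample from a density. The marginal law of the data under the prior has a component with a positive density on \(\mathbb R^n\), so nothing below depends on the version of the posterior.

**Limits of measures.** We say that finite measures on \(\mathbb R\) converge if the integrals of all continuous functions of at most linear growth converge. For probability measures, this implies weak convergence and convergence of means.

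Let \(0<a<1\). Let \(w_1>w_2>\cdots\) be the points of a Poisson process on \((0,\infty)\) whose mean number of points above \(w\) is proportional to \(w^{-a}\). The numbers \(P_j=w_j/\sum_iw_i\) have the Poisson–Dirichlet law \(\mathrm{PD}(a,0)\), and \(E\sum P_j^2=1-a\); see Pitman and Yor (1997). Placing these masses at i.i.d. points, independent of the masses, gives a Pitman–Yor process with parameters \((a,0)\).

**Sums over pairs.** Let the \(X_i\) be i.i.d., let \(f\ge0\) be symmetric, and put

\[
S=\sum_{k<\ell}f(X_k,X_\ell),\qquad p=\sup_xEf(x,X_1).
\]

Disjoint pairs are independent, so

\[
\operatorname{Var}S\le(\sup f+2np)\,ES. \tag{2.2}
\]

If \(f\) is an indicator, the Cauchy–Schwarz inequality then gives

\[
P(S>0)\ge\frac{ES}{ES+1+2np}. \tag{2.3}
\]

We also use the following theorem of Silverman and Brown (1978). If \(f=f_n\) is an indicator, \(ES\to\lambda<\infty\), and \(n^3Ef(X_1,X_2)f(X_1,X_3)\to0\), then \(S\) is asymptotically Poisson with mean \(\lambda\). The last hypothesis follows from the others if \(np\to0\). Point process versions, and their use for heavy-tailed sums, are due to Dabrowski, Dehling, Mikosch and Sharipov (2002).

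## 3. The Size of the Atoms.

From now on \(X_1,X_2,\dots\) are i.i.d. with density \(h(x-\theta_0)\), and \(\epsilon\) denotes a variable with density \(h\). We first list the notation and assumptions.

**Notation:**

N1. \(g=g(0)e^{-\rho}\), and \(\psi\) is the average of the left and right derivatives of \(\rho\).

N2. \(\hat\theta_n\) is the mean of \(\Pi_n\), and \(T_n\) is a minimizer of \(\sum\rho(X_i-\theta)\). The law of \(\sqrt n(\theta-T_n)\) under \(\Pi_n\) is \(\Pi_n^*\). We call \(\Pi_n\) consistent if its mass outside each neighborhood of \(\theta_0\) tends to 0 in probability.

N3. \(\displaystyle Q(y)=\int_{\{\rho>y\}}h^2\) and \(\displaystyle m(y)=\int_{\{\rho\le y\}}h^2e^{\rho}\).

N4. For \(y=\rho(t)\) with \(t>0\) and \(h(t)>0\),
\[
s(y)=\frac{\psi(t)}{h(t)^2}\int_t^\infty h^2 .
\]

**Assumptions:**

A1. \(\rho\) is even and convex. For some \(C\) and all \(x\), \(\psi(x+1)-\psi(x)\le C\) and \(\rho(2x)\le C\rho(x)\).

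A2. \(\nu'\) is bounded, continuous and positive.

A3. \(h\) is even and square integrable, and \(E|\psi(\epsilon)|<\infty\). The function \(K(\theta)=E[\rho(\epsilon-\theta)-\rho(\epsilon)]\) satisfies \(K(\theta)\sim J\theta^2/2\) as \(\theta\to0\), where \(0<J<\infty\).

A4. \(\omega^2=E\psi(\epsilon)^2/J^2\) is finite.

A5. On some half-line \((t_0,\infty)\), \(h\) is positive and \(\log h\) has a bounded second derivative.

*Assumptions A1, A2 and A3 are in force throughout.* A1 holds for the normal, logistic and double exponential densities. For the first two, \(J=E\rho''(\epsilon)\). For \(\rho(x)=|x|\) and \(h\) continuous and positive at 0, \(J=2h(0)\).

Under A4, \(\sqrt n(T_n-\theta_0)\) is asymptotically \(\mathcal N(0,\omega^2)\). Under A5, \(Q\) is locally absolutely continuous for large \(y\), with \(Q'=-Q/s\) almost everywhere. Thus \(s\) measures the heaviness of the tails of \(h^2\) on the scale of \(-\log g\).

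**THEOREM 1.** *If*

\[
y^2Q(y)\to0\quad\text{as }y\to\infty, \tag{3.1}
\]

*then \(\Pi_n\) is consistent and \(\hat\theta_n\to\theta_0\) in probability. Under A5, condition (3.1) is also necessary for consistency of \(\Pi_n\).*

In particular, it suffices that \(h\log g\) be square integrable. The condition of Diaconis and Freedman is that it be integrable.

**THEOREM 2.** *Assume A4. The convergence*

\[
\Pi_n^*\to\mathcal N(0,1/J)\quad\text{in probability} \tag{3.2}
\]

*holds if \(\int h^2/g<\infty\). Under A5, it holds if and only if*

\[
e^yQ(y)/m(y)\to0\quad\text{as }y\to\infty, \tag{3.3}
\]

*and in particular if \(\limsup_{y\to\infty} s(y)\le1\). When (3.2) holds, the mass of the largest atom of \(\Pi_n\) and \(\sqrt n(\hat\theta_n-T_n)\) both tend to 0 in probability.*

Condition (3.3) is the analogue of the criterion for the largest of many i.i.d. positive variables to be negligible compared with their sum (O'Brien, 1980).

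**THEOREM 3.** *Assume A4 and A5, and suppose that \(s(y)\to\tau\in(1,\infty)\). Let \(Z\sim\mathcal N(0,\omega^2)\), \((P_j)\sim\mathrm{PD}(1/\tau,0)\) and \(W_1,W_2,\ldots\sim\mathcal N(0,\tau/J)\) be independent. Then*

\[
\big(\sqrt n(T_n-\theta_0),\ \Pi_n^*\big)\to\Big(Z,\ \sum_jP_j\delta_{W_j}\Big)\quad\text{in distribution}, \tag{3.4}
\]

*and the ranked masses of the atoms of \(\Pi_n\) converge in distribution to \((P_j)\). Consequently \(\sqrt n(\hat\theta_n-\theta_0)\) converges in distribution to \(Z+\sum P_jW_j\), a scale mixture of normals with variance \(\omega^2+(\tau-1)/J\).*

**THEOREM 4.** *Assume A4 and A5. Suppose that \(s(y)\to\infty\), that \(s\) is differentiable for large \(y\), and that \(s'(y)\to\gamma\in[0,\frac12)\). Choose \(y_n\to\infty\) with*

\[
n^{3/2}s(y_n)^{1/2}Q(y_n)\to1,\qquad\text{and put}\quad r_n=\big(s(y_n)/n\big)^{1/2}. \tag{3.5}
\]

*Then \(\sqrt n\,r_n\to\infty\) and \(r_n=n^{-(1-2\gamma)/(2-\gamma)+o(1)}\). The mass of the largest atom of \(\Pi_n\) tends to 1 in probability, its location is \(\hat\theta_n+o_P(r_n)\), and*

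\[
(\hat\theta_n-\theta_0)/r_n\to Y_\gamma\quad\text{in distribution}.
\]

*Here \(Y_0\sim\mathcal N(0,1/J)\). For \(\gamma>0\),*

\[
Y_\gamma=\Big(\frac2{(2+\gamma)J}\Big)^{1/2}\Big(\frac{c_\gamma}{\mathcal E}\Big)^{\gamma/(2-\gamma)}\mathcal T,\qquad c_\gamma=\int\Big(1+\frac{\gamma Ju^2}2\Big)^{-1/\gamma}du, \tag{3.6}
\]

*where \(\mathcal E\) is standard exponential and \(\mathcal T\) is an independent Student variable with \(1+2/\gamma\) degrees of freedom.*

**Examples.**

*Example 3.1. Normal guess and normal errors.* Let \(\rho(x)=x^2/2\) and \(\epsilon\sim\mathcal N(0,\sigma^2)\). Then \(T_n=\bar X\), \(J=1\), \(\omega^2=\sigma^2\) and \(s(y)\to\sigma^2/2\). Theorem 2 applies if \(\sigma^2\le2\). Theorem 3 applies with \(\tau=\sigma^2/2\) if \(\sigma^2>2\). The limit law of \(\sqrt n(\hat\theta_n-\theta_0)\) has variance

\[
\max\{\sigma^2,\ \tfrac32\sigma^2-1\}.
\]

*Example 3.2. Normal guess and double exponential errors.* Let \(\rho(x)=x^2/2\) and \(h(x)=\frac12e^{-|x|}\). At \(y=t^2/2\) we have \(Q=\frac14e^{-2t}\) and \(s=t/2\). Theorem 4 applies with \(\gamma=0\) and \(s(y_n)\sim\frac38\log n\). Hence

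\[
(n/\log n)^{1/2}(\hat\theta_n-\theta_0)\to\mathcal N(0,\tfrac38)\quad\text{in distribution}.
\]

The asymptotic efficiency of \(\hat\theta_n\) relative to \(\bar X\) is zero.

*Example 3.3. Student errors.* Let \(h\) be the Student density with \(\beta>0\) degrees of freedom. Put \(d=1\) if \(g\) is logistic or double exponential, and \(d=2\) if \(g\) is normal. In the normal case, A3 requires \(\beta>1\) and A4 requires \(\beta>2\). Since \(Q(y)\sim cy^{-(2\beta+1)/d}\), Theorem 1 shows that, in the range allowed by A3,

\[
\Pi_n\text{ is consistent if and only if }\beta>d-\tfrac12 .
\]

To find the rate, write \(q(t)=h(t)^{-2}\int_t^\infty h^2\sim t/(2\beta+1)\). Then \(q'=-1-2qh'/h\to1/(2\beta+1)\), so that

\[
s'(\rho(t))=q'(t)+q(t)\psi'(t)/\psi(t)\to d/(2\beta+1).
\]

Theorem 4 gives the exact rate \(n^{-(2\beta-1)/(4\beta+1)}\) for \(d=1\), \(\beta>\frac12\), and \(n^{-(2\beta-3)/(4\beta)}\) for \(d=2\), \(\beta>2\). For \(d=1\) and Cauchy errors the rate is \(n^{-1/5}\).

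**Remark 3.1.** If \(h=g\), then \(\int h^2/g=1\) and \(J=E\psi(\epsilon)^2\). By Theorem 2 the Bayes estimate is efficient at the prior guess, which is the first of the goals set by Doss (1983).

**Remark 3.2.** Under A4, Lemma 1 below shows that the absolutely continuous part of (2.1), normalized, always has the limit (3.2). The failures above are therefore due entirely to the atoms. The value of \(\alpha(\mathbb R)\) does not enter any of the limits.

**Remark 3.3.** In the setting of Theorem 4, an equal-tailed credible interval of any fixed level below 1 consists of one midpoint with probability tending to 1. Its coverage probability thus tends to 0, although the posterior is consistent.

## 4. Proofs of the Theorems.

The mass of an atom is the product of a reward \(e^{\rho(V)}\) and the parametric likelihood at \(U\). Lemma 1 approximates the likelihood and Lemma 2 removes the distant midpoints. The remaining rewards obey a law of large numbers in the case of Theorem 2. In the cases of Theorems 3 and 4, the largest rewards form a Poisson process (Lemma 3) and the others can be ignored (Lemma 4).

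Take \(\theta_0=0\). We drop the subscripts from \(U\) and \(V\), and sums involving them run over pairs \(k<\ell\). The positive constants \(c\) and \(C\) do not depend on \(n\) and may change from line to line. Put

\[
D_n(\theta)=\sum_{i=1}^n[\rho(X_i-\theta)-\rho(X_i)],\qquad Z_n=\frac1{J\sqrt n}\sum_{i=1}^n\psi(X_i).
\]

By (2.1), \(\Pi_n\) is proportional to

\[
\Lambda_n(d\theta)=e^{-D_n(\theta)}\nu'(\theta)\Big[d\theta+\kappa\sum e^{\rho(V)}\delta_U(d\theta)\Big],\qquad\kappa=\frac1{4\alpha(\mathbb R)g(0)} .
\]

By A1, \(\rho\) is positive off 0. For \(t,x\ge0\) we have \(\psi(t-x)\ge\psi(t)-C(x+1)\). Integrating positive parts over \(x\) gives \(\rho(t)\ge(\psi(t)-C)_+^2/(2C)\). Therefore

\[
|\rho(v+u)-\rho(v)|\le C|u|(1+\rho(v))^{1/2}\qquad\text{for }|u|\le1. \tag{4.1}
\]

Write \(h_u(v)=h(v+u)h(v-u)\). For \(f\ge0\),

\[
E\sum f(U,V)=n(n-1)\iint f(u,v)h_u(v)\,dv\,du. \tag{4.2}
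\]

Since \(h\in L^2\), we have \(\int h_u\le\int h^2\), and \(h_u\to h^2\) in \(L^1\) as \(u\to0\).

Under A5 there is \(y_0\ge\rho(1)\), with \(m(y_0)>0\), such that

\[
e^{-Cu^2}\le h_u(v)/h(v)^2\le e^{Cu^2}\qquad\text{for }|u|\le1,\ \rho(v)\ge y_0. \tag{4.3}
\]

It follows that

\[
\int_{\{\rho\le y\}}e^{\rho}h_u\le Cm(y)\qquad\text{for }|u|\le1,\ y\ge y_0. \tag{4.4}
\]

Let \(N(I,y)\) count the pairs with \(U\in I\) and \(\rho(V)>y\). Under A5, for an interval \(I\subset[-r,r]\), \(r\le1\), and \(y\ge y_0\),

\[
EN(I,y)\asymp n^2|I|Q(y),\qquad p^2\le2|I|\,Q\big(y-Cr\sqrt{1+y}\,\big), \tag{4.5}
\]

where \(p\) is as in section 2. The first relation follows from (4.2) and (4.3). For the second, fix one member of a counted pair. The other member \(x'\) lies in an interval of length \(2|I|\) and satisfies \(|x'|\ge|V|-r\). Now use (4.1) and the Cauchy–Schwarz inequality.

**LEMMA 1.** *(a) There is \(C_1>0\), and for each \(r>0\) there is \(c>0\), such that with probability tending to 1,*

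\[
|D_n(\theta)|\le C_1n|\theta|\ \text{ for all }|\theta|\le1,\qquad D_n(\theta)\ge cn\rho(\theta)\ \text{ for all }|\theta|\ge r .
\]

*(b) Assume A4. Let \(r_n\to0\) be positive, with \(s_n=nr_n^2\ge1\). Then, uniformly for bounded \(u\),*

\[
D_n(r_nu)/s_n=Ju^2/2-JuZ_n/\sqrt{s_n}+o_P(1). \tag{4.6}
\]

*For each \(\eta>0\) there is \(L_0\) such that, for large \(n\), with probability at least \(1-\eta\),*

\[
D_n(r_nu)\ge s_n|u|\qquad\text{for all }|u|\ge L_0. \tag{4.7}
\]

*Finally, \(\sqrt nT_n=Z_n+o_P(1)\), and*

\[
\sup_u\,(1+|u|)\,e^{|u|/2-D_n(r_nu)}=O_P(1). \tag{4.8}
\]

**Proof.** The first bound in (a) follows from \(|D_n(\theta)|\le|\theta|\sum(|\psi(X_i)|+C)\) for \(|\theta|\le1\).

The function \(D_n\) is convex, \(D_n(0)=0\), and \(D_n(\pm r)/n\to K(r)>0\). So, with probability tending to 1, \(D_n(\theta)\ge cn|\theta|\) for all \(|\theta|\ge r\). This proves the second bound on bounded sets, and everywhere if \(\psi\) is bounded. For unbounded \(\psi\), write

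\[
D_n(\theta)=\sum_iR(X_i,\theta)-\theta\sum_i\psi(X_i),\qquad R(x,\theta)=\rho(x-\theta)-\rho(x)+\theta\psi(x)\ge0 .
\]

Choose \(B\) with \(P(|X_1|\le B)>\frac12\). Since now \(\rho(\theta)/|\theta|\to\infty\), for \(|x|\le B\) and large \(|\theta|\) we have

\[
R(x,\theta)\ge\rho(\theta/2)-\rho(B)-|\theta|\psi(B)\ge c\rho(\theta).
\]

As \(\sum\psi(X_i)=o_P(n)\), part (a) follows.

For (b), note that \(ER(X_1,\theta)=K(\theta)\), and that \(0\le R\le C|\theta|\) for \(|\theta|\le1\). Thus \(s_n^{-1}\sum_iR(X_i,r_nu)\) has mean tending to \(Ju^2/2\) and variance \(O(r_n/s_n)\). For convex functions, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). This gives (4.6).

Since \(Z_n\) is tight, (4.6) gives (4.7) at \(u=\pm L_0\) for large \(L_0\), and convexity extends it to \(|u|\ge L_0\). The case \(r_n=n^{-1/2}\) of (4.6) and (4.7) shows that \(\sqrt nT_n=Z_n+o_P(1)\) and \(\inf D_n=O_P(1)\). The latter fact and (4.7) give (4.8). \(\square\)

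**LEMMA 2.** *If (3.1) holds, then for each \(r>0\) there is \(c>0\) such that, with probability tending to 1,*

\[
\int_{|\theta|\ge r}(1+|\theta|)\,\Lambda_n(d\theta)\le e^{-cn}.
\]

**Proof.** Let \(c_1\) be the constant \(c\) of Lemma 1(a). Call a pair bad if \(|U|\ge r\) and \(\rho(V)>c_1n\rho(U)/2\). For large \(n\), A1 shows that a bad pair has \(|V|>2|U|\). Hence

\[
\rho(V\pm U)\ge\rho(V/2)\ge\rho(V)/C>cn|U| .
\]

By (4.2), the Cauchy–Schwarz inequality and (3.1), the expected number of bad pairs is at most

\[
n^2\int_{|u|\ge r}Q(cn|u|)\,du=o(1)\int_r^\infty u^{-2}\,du\to0 .
\]

If there are no bad pairs and the bounds of Lemma 1(a) hold, the integral in the lemma is at most

\[
C\int_{|\theta|\ge r}(1+|\theta|)e^{-c_1n\rho(\theta)}d\theta+Cn^2\sup_{|u|\ge r}(1+|u|)e^{-c_1n\rho(u)/2}.
\]

This is exponentially small, because \(\rho(u)\ge c|u|\) for \(|u|\ge r\). \(\square\)

**Proof of Theorem 1.** By Lemma 1(a), \(\Lambda_n([-1/n,1/n])\ge c/n\) with probability tending to 1. Sufficiency now follows from Lemma 2.

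Assume A5, and suppose that \(\limsup y^2Q(y)>c_0>0\). Then there are \(y_j\to\infty\) with

\[
y_j^2Q(y_j)\ge c_0,\qquad Q(y_j/2)\le8Q(y_j).
\]

If not, halving any large \(y\) with \(y^2Q(y)\ge c_0\) would more than double \(y^2Q(y)\). Repeated halving from arbitrarily large starting points would then make this function unbounded on a bounded interval, which is impossible.

Fix \(\eta>0\) with \(8C_1(\eta/c_0)^{1/2}<1\), and take \(n=\lceil(\eta/Q(y_j))^{1/2}\rceil\). Then \(n^2Q(y_j)\to\eta\), and \(y_j\ge8C_1n\) for large \(j\).

By (4.5), the count \(N((\frac12,1),y_j)\) has mean bounded away from 0, and the corresponding \(np\) is bounded. By (2.3), this count is positive with probability at least some \(c_2>0\). Also \(EN((-r,r),y_j/2)\le Cr<c_2/2\) for a small fixed \(r\). So, with probability at least \(c_2/2-o(1)\), the first count is positive, the second is zero, and \(|D_n|\le C_1n\) on \([-1,1]\). On this event

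\[
\Pi_n((-r,r))\le\frac{\Lambda_n((-r,r))}{\Lambda_n((\frac12,1))}\le Cn^2e^{2C_1n-y_j/2}\le Cn^2e^{-2C_1n}\to0 .
\]

Thus \(\Pi_n\) is not consistent. \(\square\)

**Proof of Theorem 2.** We begin with sufficiency. Let case (i) be that \(m(\infty)=g(0)\int h^2/g\) is finite, and case (ii) that A5 and (3.3) hold. Put

\[
\chi(b)=\sup_{y\ge b}e^yQ(y)/m(y).
\]

In both cases \(\chi(b)\to0\), and

\[
m(y+1)\le m(y)+e^{y+1}Q(y)\le(1+e\chi(y))\,m(y). \tag{4.9}
\]

Thus \(m(y)=e^{o(y)}\) and \(Q(y)\le e^{-y+o(y)}\), so Lemma 2 applies.

Write \(\xi=\sqrt nU\). We first find \(b_n\to\infty\), with \(b_n=O(\log n)\), such that \(\lambda_n=n^{3/2}m(b_n)e^{-b_n}\to\infty\) and

\[
\sum_{|U|\le1,\ \rho(V)>b_n}e^{\rho(V)-|\xi|/2}=o_P\big(n^{3/2}m(b_n)\big). \tag{4.10}
\]

In case (i), take \(b_n=\log n\), and let \(\phi=he^{\rho/2}\in L^2\). Convexity of \(\rho\) gives \(e^{\rho(v)}h_u(v)\le\phi(v+u)\phi(v-u)\). Hence

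\[
\int e^\rho h_u\le m(\infty),\qquad\sup_{|u|\le1}\int_{|v|>B}e^\rho h_u\le\int_{|v|>B-1}\phi^2\to0\quad\text{as }B\to\infty. \tag{4.11}
\]

Taking expectations by (4.2) gives (4.10).

In case (ii), the function \(e^{-b}m(b)\chi(b)^{1/2}\) is positive and continuous for large \(b\), and tends to 0. Choose \(b_n\to\infty\) at which it equals \(n^{-3/2}\). Then \(\lambda_n=\chi(b_n)^{-1/2}\to\infty\), which forces \(b_n=O(\log n)\). Let \(S\) be the sum in (4.10). By subadditivity of the square root, (4.2), (4.3) and (4.9),

\[
E(e^{-b_n}S)^{1/2}\le Cn^{3/2}\sum_{j\ge0}e^{j/2}Q(b_n+j)\le C\lambda_n\chi(b_n)\sum_{j\ge0}e^{-j/2}(1+e\chi(b_n))^j\to0 .
\]

So \(S=o_P(e^{b_n})\), and (4.10) follows.

Next define

\[
\mu_n=\frac1{n^{3/2}m(b_n)}\sum_{|U|\le1,\ \rho(V)\le b_n}e^{\rho(V)}\delta_\xi .
\]

By (4.2), the density of \(E\mu_n\) at a point \(|u|\le\sqrt n\) is

\[
\frac{n-1}{n\,m(b_n)}\int_{\{\rho\le b_n\}}e^\rho h_{u/\sqrt n} .
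\]

This is uniformly bounded and tends to 1 for each \(u\). To see this, use the \(L^1\) convergence \(h_u\to h^2\) for bounded \(v\), together with (4.11) in case (i), or (4.3) and (4.4) in case (ii).

Fix a bounded interval \(I\), and apply (2.2) to \(\mu_n(I)\). Its kernel is at most \(1/\lambda_n\). If \((x,x')\) contributes to it, then \(x'\) lies in an interval of length \(2|I|/\sqrt n\) determined by \(x\). For large \(n\), (4.1) also gives \(|\rho(x')-\rho(V)|\le1\). The Cauchy–Schwarz inequality and (4.9) now yield

\[
np\le\frac{n}{n^{3/2}m(b_n)}\big(e\,m(b_n+1)\big)^{1/2}\Big(\frac{2|I|e^{b_n}}{\sqrt n}\Big)^{1/2}\le C\lambda_n^{-1/2}.
\]

Hence \(\mu_n(I)\to|I|\) in probability.

Let \(M_n\) be the image of \(\Lambda_n/[\kappa\nu'(0)n^{3/2}m(b_n)]\) under \(\theta\mapsto u=\sqrt n\theta\). In the integral of \(1+|u|\) against \(M_n\), three parts are \(o_P(1)\):

- the part with \(|\theta|>1\), by Lemma 2;
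- the absolutely continuous part, by (4.8);
- the atoms with \(|U|\le1\) and \(\rho(V)>b_n\), by (4.8) and (4.10).

The other atoms with \(|u|>L\) contribute at most \(O_P(1)\int_{|u|>L}e^{-|u|/2}\mu_n(du)\). The \(O_P(1)\) factor does not depend on \(L\), and the integral has mean at most \(Ce^{-L/2}\).

Apply (4.6) on \([-L,L]\), and let \(L\to\infty\) by the approximation theorem for convergence in distribution (Billingsley, 1999, Theorem 3.2). We obtain

\[
(Z_n,M_n)\to\big(Z,\ e^{-Ju^2/2+JuZ}du\big)
\]

in distribution, with \(Z\sim\mathcal N(0,\omega^2)\). Normalizing, and centering at \(\sqrt nT_n=Z_n+o_P(1)\), gives (3.2). The last sentence of the theorem follows because the limit in (3.2) is continuous and has mean 0.

For necessity, assume A5 and (3.2). Then \(\Pi_n\) is consistent, so (3.1) holds by Theorem 1. If (3.3) fails, there are \(b_j\to\infty\) with \(m(b_j)\le Ce^{b_j}Q(b_j)\). Take \(n=\lceil Q(b_j)^{-2/3}\rceil\) and \(I=[0,n^{-1/2}]\). By (3.1), \(b_j=o(n)\). Also

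\[
Q(b_j-1)\le Q(b_j)+e^{1-b_j}m(b_j)\le CQ(b_j).
\]

By (4.5) and (2.3), \(N(I,b_j)\) has bounded mean and is positive with probability bounded away from 0. By (4.4), the sum of \(e^{\rho(V)}\) over the other pairs with \(U\in I\) has mean at most \(Cn^{3/2}m(b_j)\le Ce^{b_j}\).

Markov's inequality now gives a constant \(L\) such that, with probability bounded away from 0, \(1\le N(I,b_j)\le L\) and this sum is at most \(Le^{b_j}\). The largest reward in \(I\) is then at least \(1/(2L)\) of the total reward in \(I\). Since \(\sup_I|D_n|=O_P(1)\), one atom has at least a fixed fraction of \(\Pi_n(I)\) with probability bounded away from 0. But under (3.2), \(1/\Pi_n(I)=O_P(1)\) and the largest atom tends to 0 in probability. This contradiction proves (3.3).

Finally, suppose that A5 holds and \(\limsup s\le1\). For each fixed \(L\), the relation \(Q'=-Q/s\) gives

\[
m(y)\ge\int_{y-L}^y\frac{e^xQ(x)}{s(x)}\,dx\ge(1-o(1))\,Le^yQ(y).
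\]

This implies (3.3). \(\square\)

**Preparation for Theorems 3 and 4.** Assume the hypotheses of either theorem. In the case of Theorem 3, put \(\gamma=0\). Let

\[
G(z)=(1+\gamma z)^{-1/\gamma}\qquad\text{for }z>z_-=-1/\gamma,
\]

where \(G(z)=e^{-z}\) and \(z_-=-\infty\) if \(\gamma=0\).

In both cases \(s(y)/y\to\gamma\), so \(y+s(y)z\to\infty\) for \(z>z_-\). Moreover \(s(y+s(y)z)/s(y)\to1+\gamma z\) locally uniformly. Therefore

\[
\frac{Q(y+s(y)z)}{Q(y)}=\exp\Big(-\int_0^z\frac{s(y)\,dw}{s(y+s(y)w)}\Big)\to G(z) \tag{4.12}
\]

locally uniformly in \(z>z_-\).

Fix \(\gamma'\in(\gamma,\frac12)\). For large \(y\) and all \(w\ge0\), the ratio \(s(y+s(y)w)/s(y)\) is at most 2 in the case of Theorem 3, and at most \(1+\gamma'w\) in the case of Theorem 4. So

\[
Q(y+s(y)z)\le C(1+z)^{-2}Q(y)\qquad\text{for }z\ge0. \tag{4.13}
\]

Almost everywhere on a half-line, \((e^yQ)'=(s-1)m'\) and \(s-1\ge c>0\). Integration gives

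\[
m(y)\le Ce^yQ(y)\qquad\text{for large }y. \tag{4.14}
\]

Since \(s(y)\le\gamma'y\) eventually, \(Q(y)=O(y^{-1/\gamma'})\). Thus (3.1) holds, and in both cases we can choose \(y_n\) and \(r_n\) as in (3.5). Write \(s_n=s(y_n)=nr_n^2\). Relations (3.1) and (3.5) give

\[
y_n=o(n),\qquad s_n=o(n),\qquad r_n\to0,\qquad n^2r_nQ(y_n)\to1. \tag{4.15}
\]

Attach to each pair the point

\[
(\xi,\zeta)=\big(U/r_n,\ (\rho(V)-y_n)/s_n\big).
\]

Given \(L\ge1\) and \(z_0>z_-\), call a pair *central* if \(|\xi|\le L\) and \(\zeta>z_0\).

**LEMMA 3.** *The point process \(\sum\delta_{(\xi,\zeta)}\) on \(\mathbb R\times(z_-,\infty]\) converges in distribution, in the vague topology, to a Poisson process \(\{(u_j,z_j)\}\) with intensity \(-G'(z)\,du\,dz\). The convergence is joint with that of \(Z_n\) to an independent \(Z\sim\mathcal N(0,\omega^2)\).*

**Proof.** Consider the number of points in a finite union of rectangles contained in \([-L,L]\times(z_0,\infty]\). By (4.2), (4.3), (4.12) and (4.15), its mean has the required limit. We show that \(np\to0\).

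Fix \(x\), and let \(A\) be the set of \(x'\) that form a central pair with \(x\). It lies in an interval of length \(4Lr_n\). Fix \(z_1>z_0\). On the set where \(\rho\le y_n+s_nz_1\), a change of \(O(r_n)\) in the argument changes \(\rho\) by \(o(r_n\sqrt n)=o(s_n)\), by (4.1) and (4.15). Hence the values \((\rho(x')-y_n)/s_n\), \(x'\in A\), that do not exceed \(z_1\) lie in an interval of length \(o(1)\) inside \([z_0-o(1),z_1]\). By (4.12),

\[
\int_Ah^2\le(G(z_1)+o(1))\,Q(y_n)
\]

uniformly in \(x\). The Cauchy–Schwarz inequality and (4.15) give \(\limsup(np)^2\le4LG(z_1)\). Letting \(z_1\to\infty\), we get \(np\to0\).

By the Silverman–Brown theorem, the count is asymptotically Poisson. Convergence of means and void probabilities on finite unions of rectangles implies convergence to a simple point process (Kallenberg's criterion; Resnick, 1987, Proposition 3.22). This proves the first assertion.

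For the second, note that both members of a central pair satisfy \(|X_i|>t_n\), for a deterministic sequence \(t_n\to\infty\). Replace every observation with \(|X_i|>t_n\) by an independent draw from the law of \(X_1\) given \(|X_1|\le t_n\). The new sample is independent of the indices and values of the removed observations, and hence of the central points. By symmetry, the resulting change in \(Z_n\) has mean 0. Its variance is at most \(CE[\psi(X_1)^2;|X_1|>t_n]\), which tends to 0. \(\square\)

Now let \(M_n\) be the image of \(\Lambda_n/[\kappa\nu'(0)e^{y_n}]\) under \(\theta\mapsto u=\theta/r_n\). A pair contributes an atom at \(\xi\) of mass

\[
\frac{\nu'(r_n\xi)}{\nu'(0)}\exp\{s_n\zeta-D_n(r_n\xi)\}. \tag{4.16}
\]

Let \(\Delta_n(L,z_0)\) be the integral of \(1+|u|\) against the measure left when the central atoms are removed from \(M_n\).

**LEMMA 4.** *For each \(\eta>0\) there are \(L_0\) and \(C_\eta\) with the following property. If \(L\ge L_0\) and \(z_0>z_-\), then for large \(n\), with probability at least \(1-\eta\),*

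\[
\Delta_n(L,z_0)\le C_\eta\big[LG(z_0)e^{s_nz_0}+e^{-s_nL/4}\big].
\]

**Proof.** Consider first the pairs with \(|\xi|\le L\) and \(\zeta\le z_0\). By (4.4), (4.14) and (4.12), for large \(n\) the sum of \(e^{s_n\zeta}\) over these pairs has mean at most

\[
CLn^2r_ne^{-y_n}m(y_n+s_nz_0)\le CLG(z_0)e^{s_nz_0},
\]

with \(C\) independent of \(L\) and \(z_0\). Markov's inequality and (4.8) bound their contribution as required.

Consider next the pairs with \(L<|\xi|\le1/r_n\). By (4.3) and (4.13), the expected number of them with \(\zeta>|\xi|/2\) is at most

\[
C\int_L^\infty(1+u/2)^{-2}du\le C/L,
\]

which is small if \(L_0\) is large. On the event (4.7), the others contribute at most \(C\sum(1+|\xi|)e^{s_n(\zeta-|\xi|)}\). By (4.4) and (4.14), this sum has mean at most

\[
C\int_L^\infty(1+u)e^{-s_nu}\,n^2r_ne^{-y_n}m(y_n+s_nu/2)\,du\le C\int_L^\infty(1+u)e^{-s_nu/2}\,du\le Ce^{-s_nL/4}.
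\]

Markov's inequality applies again.

By (4.8) and Lemma 2, the absolutely continuous part and the part with \(|\theta|>1\) contribute \(o_P(e^{-y_n})\). This is \(o_P(e^{s_nz_0})\), because \(y_n+s_nz_0\to\infty\). \(\square\)

**Proof of Theorem 3.** Here \(s_n\to\tau\). Put

\[
x_j=\sqrt\tau\,u_j-Z,\qquad w_j=\exp(\tau z_j-Jx_j^2/2).
\]

Given \(Z\), the points \((x_j,z_j)\) form a Poisson process with intensity \(\tau^{-1/2}e^{-z}\,dx\,dz\). This does not involve \(Z\), so the points are independent of \(Z\). The points \((x_j,w_j)\) also form a Poisson process. The mean number of them with \(x_j\in dx\) and \(w_j>w\) is

\[
\tau^{-1/2}\,w^{-1/\tau}\,e^{-Jx^2/(2\tau)}\,dx .
\]

This has product form. Hence the normalized and ranked \(w_j\) have the law \(\mathrm{PD}(1/\tau,0)\), and the corresponding \(x_j\) are i.i.d. \(\mathcal N(0,\tau/J)\), independent of the weights. In particular, \(\sum w_j(1+|x_j|)<\infty\) almost surely.

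By Lemma 3, (4.6) and (4.16), the central atoms of \(M_n\) converge in distribution, jointly with \(Z_n\), to those atoms of

\[
M=e^{JZ^2/2}\sum_jw_j\delta_{u_j}
\]

for which \(|u_j|\le L\) and \(z_j>z_0\). The bound in Lemma 4 tends to

\[
C_\eta\big[Le^{(\tau-1)z_0}+e^{-\tau L/4}\big].
\]

Since \(\tau>1\), this can be made arbitrarily small by taking first \(L\) and then \(-z_0\) large. The approximation theorem gives \((Z_n,M_n)\to(Z,M)\) in distribution, together with convergence of the ranked masses in \(\ell^1\).

Now normalize, and use \(\sqrt n(\theta-T_n)=\sqrt{s_n}\,u-Z_n+o_P(1)\). This gives (3.4) and the assertion about the atoms. Taking means gives the limit law of \(\hat\theta_n\). Its variance is

\[
\omega^2+\frac\tau JE\sum P_j^2=\omega^2+\frac{\tau-1}J.\qquad\square
\]

**Proof of Theorem 4.** Here \(\sqrt n\,r_n=\sqrt{s_n}\to\infty\). If \(\gamma>0\), then \(s(y)\sim\gamma y\) and \(Q(y)=y^{-1/\gamma+o(1)}\), so (3.5) gives \(s_n=n^{3\gamma/(2-\gamma)+o(1)}\). If \(\gamma=0\), then \(Q\) decreases faster than every power, so \(s_n=n^{o(1)}\). This proves the assertions about \(r_n\).

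By (4.6) and (4.16), the masses of the central atoms are, uniformly,

\[
\exp\{s_n(\zeta-J\xi^2/2+o_P(1))\}. \tag{4.17}
\]

In the limiting Poisson process, the mean number of points with \(z_j-Ju_j^2/2>a\) is

\[
S(a)=\int G(a+Ju^2/2)\,du .
\]

This equals \((2\pi/J)^{1/2}e^{-a}\) if \(\gamma=0\), and \(c_\gamma(1+\gamma a)^{1/2-1/\gamma}\) if \(\gamma>0\). It is finite and continuous for \(a>z_-\), and tends to infinity as \(a\downarrow z_-\). So, almost surely, \(z_j-Ju_j^2/2\) has a maximum \(a^*>z_-\), attained at exactly one point. Let \(u^*\) be the first coordinate of that point.

Given \(\eta>0\), choose \(L\ge L_0\) and \(z_0>z_-\) such that, with probability at least \(1-\eta\),

\[
|u^*|<L,\qquad a^*>\max(z_0,-L/4).
\]

The limit process has finitely many central points. So there is \(c>0\) such that, with probability at least \(1-2\eta\), the maximizing point is central and \(a^*\) exceeds by more than \(2c\) the numbers \(z_0\), \(-L/4\) and the values at all other central points.

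By Lemmas 3 and 4 and (4.17), the following then holds for large \(n\) with probability at least \(1-4\eta\). The mass of the best central atom is at least \(e^{cs_n}\) times the integral of \(1+|u|\) against all the rest of \(M_n\). Since \(\eta\) is arbitrary, the mass of the largest atom of \(\Pi_n\) tends to 1 in probability, its location is \(\hat\theta_n+o_P(r_n)\), and \(\hat\theta_n/r_n\to u^*\) in distribution.

It remains to find the law of \(u^*\). The pair \((a^*,u^*)\) has density

\[
-G'(a+Ju^2/2)\,e^{-S(a)},\qquad a>z_- .
\]

For \(\gamma=0\) this factorizes, and \(u^*\sim\mathcal N(0,1/J)\). For \(\gamma>0\), the variable \(\mathcal E=S(a^*)\) is standard exponential, and

\[
w=1+\gamma a^*=(c_\gamma/\mathcal E)^{2\gamma/(2-\gamma)}.
\]

Given \(w\), the density of \(u^*\) is proportional to \((1+\gamma Ju^2/(2w))^{-1-1/\gamma}\). This is the density of \([2w/((2+\gamma)J)]^{1/2}\) times a Student variable with \(1+2/\gamma\) degrees of freedom, which proves (3.6). \(\square\)
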